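# Matching RIP Bounds for Every Row Set of a Gaussian Circulant Matrix, at Fixed Distortion and Sparsity $K\le N^{1-\gamma}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, which prescribed row sets give a Gaussian partial circulant matrix the restricted isometry property of order $K$, for fixed distortion $\delta\le1/2$ and $2\le K\le N^{1-\gamma}$ with $\gamma>0$ fixed. For $\Omega\subset\mathbb Z_N$, let $\kappa_\Omega(L)$ be the largest value of $\|z*y\|_2^2$ over unit vectors with $z$ $L$-sparse and $y$ supported on $\Omega$. The necessary and sufficient condition is
$$
|\Omega|\gtrsim K\Big(\log N+\log K\cdot\max_{L\ge K}\frac{\kappa_\Omega(L)}{L}\log\frac{eL}{K}\Big).
$$
For $K=\lfloor N^{1/4}\rfloor$, every order between $K\log N$ and $K\log N\log\log N$ occurs, and adding a vanishing fraction of new rows can destroy the property. The lower bound uses Riesz products adapted to the generator. The upper bound uses a moment estimate for partial shifts in which $\log m$ multiplies a weak variance.

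## 1 Introduction

The restricted isometry property (RIP) of Candès and Tao [CT05] asks that a matrix act almost isometrically on all $K$-sparse vectors in $\mathbb R^N$. At fixed distortion, independent Gaussian entries achieve this with order $K\log(eN/K)$ rows, and no matrix does better [FR13].

For a Gaussian circulant matrix restricted to a prescribed set $\Omega$ of $m$ rows, the known sufficient conditions are larger. They were quadratic in $K$ in [Rau09] and of order $K^{3/2}$ in [RRT12]. Krahmer–Mendelson–Rauhut [KMR14] reached $K\log^2(eK)\log^2(2N)$. Song [Son26, Theorem 1.1] then showed that distortion $\delta$ is attained with probability at least $1-\eta$ once
$$
m\ge C\delta^{-2}K\max\{\log^2(eK)\log(2N)\log(em),\ \log(2/\eta)\}.\tag{1}
$$

We find how far (1) can be lowered for each individual row set, at fixed distortion and for $K\le N^{1-\gamma}$. The answer depends on $\Omega$ through one additive-combinatorial quantity, which is what remains of the factor $\log(em)$.

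The obstruction is as follows. Suppose that convolution with some $L$-sparse vector has large norm on $\ell_2(\Omega)$. Modulating this vector gives many almost independent Gaussian variables, and some of them are $c\sqrt{\log K}$ standard deviations above their mean. A Riesz product lets one $K$-sparse vector exploit about $\log(L/K)$ of them at once. Most of the paper is spent proving that, in the stated range, nothing else raises the threshold.

### 1.1 Our results

**Definition 1.1** (RIP and partial circulant matrices). For $A\in\mathbb R^{m\times N}$, let $\delta_K(A)$ be the maximum of $|\|Ax\|_2^2-1|$ over $K$-sparse unit vectors. For $g\sim\mathcal N(0,I_N)$ and a fixed $\Omega\subset\mathbb Z_N$ of size $m$, let $A_\Omega(g)x:=m^{-1/2}(g*x)|_\Omega$, where $*$ is unnormalized circular convolution. We always assume $1\le K\le m\le N$.

**Definition 1.2** (Convolution profile). Set
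$$
\kappa_\Omega(L):=\max\{\|z*y\|_2^2:\ \|z\|_2=\|y\|_2=1,\ \|z\|_0\le L,\ \operatorname{supp}y\subset\Omega\},
$$
$$
\Lambda:=\max_{K\le L\le N}\frac{\kappa_\Omega(L)}L\log\frac{eL}K,\qquad \Theta:=\log(2N)+\Lambda\log K .
$$

Young's inequality gives $\kappa_\Omega(L)\le\min\{L,m\}$, and hence $\Lambda\le\log(em/K)$. Below, $C,c>0$ are universal constants.

**Theorem 1.3** (Lower bound). *For every $\Omega$ with $m\le K\Lambda\log K$, with probability at least $1-CK^{-c}$,*
$$1+\delta_K(A_\Omega(g))\ge cK\Lambda\log K/m .$$

**Theorem 1.4** (Upper bound). *For every $\Omega$ and all $\delta,\eta\in(0,1)$, we have $\Pr[\delta_K(A_\Omega(g))\le\delta]\ge1-\eta$ provided*
$$m\ge CK\max\{\delta^{-4}\Theta,\ \delta^{-2}\log(2/\eta)\}.$$

**Corollary 1.5** (Main result). *Let $\gamma\in(0,1)$ and $2\le K\le N^{1-\gamma}$. For every $\Omega$, the probability that $\delta_K(A_\Omega(g))\le1/2$ is at least $0.9$ if $m\ge CK\Theta$, and at most $0.1$ if $m\le c\gamma K\Theta$.*

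A Sidon set is one whose nonzero differences are all distinct.

**Proposition 1.6** (Examples). *Let $K=\lfloor N^{1/4}\rfloor$ and $N\to\infty$.*

1. *If $\Omega$ is a Sidon set, then $\Theta\asymp\log N$.*
2. *If $\Omega$ is the union of a Sidon set and an interval of length $P\ge K$, then $\Theta\asymp\log N\log(eP/K)$.*
3. *Let $\Omega$ keep each point of an interval $I$ independently with probability $\beta\ge1/\log N$, where $K\log N\le\beta|I|\le K\log^2N$. Then $\Theta\asymp(1+\beta\log\log N)\log N$ with probability $1-o(1)$.*

At this sparsity, a Sidon set of $CK\log N$ rows gives the RIP. Adjoining only $K\sqrt{\log N}$ consecutive rows raises $\delta_K$ to at least $c\log\log N$ with high probability. To reach the rate $K\log N$ by randomly thinning an interval, a thinning factor of order $\log\log N$ is necessary and sufficient.

**Improvement over KMR and Song.** For fixed $\delta,\eta$ and $K=N^\alpha$ with $0<\alpha<1$, both earlier bounds ask for $K\log^4N$ rows. Theorem 1.4 asks for $K(1+\Lambda)\log N$, and $CK\log N\log\log N$ rows always suffice. Corollary 1.5 shows that the order $K(1+\Lambda)\log N$ cannot be lowered for any row set.

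There are three limitations. Our dependence on $\delta$ is worse than that in (1). For $K=N^{1-o(1)}$ both theorems hold, but we do not claim that they match. Finally, Theorem 1.3 concerns the upper isometry inequality and does not rule out sparse recovery.

**Random row sets.** Huang–Pang–Xu [HPX19] obtain the RIP with $K\log^2K\log N$ uniformly random rows and a bounded generator. Mendelson–Rauhut–Ward [MRW18] obtain the weaker robust null space property with $K\log(eN/K)$ random rows when $K\lesssim\sqrt{N/\log N}$. These results do not say which row sets are good. Freksen–Larsen [FL17] prove a lower bound for consecutive rows in a different problem, Johnson–Lindenstrauss embedding.

**Fourier ensembles.** For randomly sampled Fourier and Hadamard matrices at fixed distortion, Burstein–Iosevich–Krause [BIK26] improve the bound of Haviv–Regev [HR17] to $K\log(2K)\log(2eN/K)$. This matches the Walsh lower bound of [BLL+23] in its range. As in [BIK26], a single entropy potential pays for all scales in our proof. Their argument uses the randomness of the rows, which we do not have.

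## 2 A Riesz-product lower bound for Gaussian partial circulant matrices

**Notation.** Put $M:=m/K$, $\tilde z_s:=z_{-s}$ and $\hat z(\xi):=\sum_sz_se^{-2\pi i\xi s/N}$. The uniform average over frequencies is $\mathbb E_\xi$. Products of vectors are pointwise, and $q(S):=\sum_{s\in S}q_s$. An unmarked norm is the Euclidean or operator norm. Define $T_z:\ell_2(\Omega)\to\ell_2(\mathbb Z_N)$ by $T_zy:=z*y$, and write $T_s:=T_{e_s}$. For real $z$,
$$
\|T_z\|\le\|z\|_1,\qquad\|T_z\|_F^2=m\|z\|^2,\qquad\|T_{\tilde z}y\|=\|T_zy\|,\qquad A_\Omega(g)\tilde z=m^{-1/2}T_z^*g.\tag{2}
$$

*Proof of Theorem 1.3.* We may assume that $K$ is large. Let $L$ attain the maximum defining $\Lambda$, and put $\kappa:=\kappa_\Omega(L)$. From $M/\log K\le\Lambda\le(m/L)\log(eL/K)$ and $\Lambda\le\log(eM)$, we get
$$m,L\le K\log^2K,\qquad \kappa\ge K\Lambda\ge K/\log K .$$
Take nonnegative $z,y$ attaining $\kappa$, and delete the entries of $y$ exceeding $K^{-1/4}$. The deleted part has $\ell_1$ norm at most $K^{1/4}$. Afterwards $w:=z*y$ therefore satisfies $\|w\|\ge\sqrt\kappa/2$ and $\|w\|_\infty\le1$.

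Let $\phi_\xi(t):=\cos(2\pi\xi t/N)$. For a small constant $c_1$, set
$$\Gamma:=\{\xi:\langle g,w\phi_\xi\rangle\ge c_1\sqrt{\kappa\log K}\}.$$
We claim that $|\Gamma|\ge NK^{-1/10}$ with probability $1-CK^{-c}$. Put $\mu:=w^2/\|w\|^2$, so that $\|\mu\|^2\le4/\kappa$. We have
$$
\frac{\|w(\phi_\xi-\phi_{\xi'})\|^2}{\|w\|^2}=1+\operatorname{Re}\big[\tfrac12\hat\mu(2\xi)+\tfrac12\hat\mu(2\xi')-\hat\mu(\xi+\xi')-\hat\mu(\xi-\xi')\big].
$$
For independent uniform $\xi,\xi'$, each Fourier coefficient here has second moment at most $8/\kappa$ by Parseval. Draw $\lfloor K^{1/20}\rfloor$ uniform frequencies. With probability $1-CK^{-c}$, the corresponding vectors $w\phi_\xi$ are $\|w\|/2$-separated. By Sudakov's inequality and Gaussian concentration, one of the frequencies then lies in $\Gamma$ with probability $1-CK^{-c}$. Given any $g$ with $|\Gamma|<NK^{-1/10}$, however, all of them miss $\Gamma$ with probability at least $1/2$. This proves the claim.

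Define $G_r:=\sum_sg_{r+s}z_sy_r$ and $G'_t:=\sum_{r-s=t}g_{r+s}z_sy_r$. Then $\mathbb E\|G\|^2\le1$, and $\mathbb E\|G'\|^2\le2$ because $s\mapsto2s+t$ is at most two-to-one. Thus, with probability $1-CK^{-c}$, the claim holds and
$$\|G\|,\quad\|G'\|,\quad\max\{|g_t|:t\in\operatorname{supp}z+\Omega\}\quad\text{are all at most }K^{1/20}.$$
Fix such a $g$. Let $\psi$ be the average of $\phi_\xi$ over $\Gamma$. Then $|\psi|\le1$, and $\|\psi\|\le K^{1/20}$ by Parseval.

Put $d:=1+\lfloor\log_4(L/K)\rfloor$, so that $d\ge\frac13\log(eL/K)$ and $2^d\le2\sqrt{L/K}\le2\log K$. Draw $\xi_1,\dots,\xi_d$ independently and uniformly from $\Gamma$, and set
$$x:=z\prod_{j=1}^d(1+\phi_{\xi_j}),\qquad v:=y\sum_{j=1}^d\phi_{\xi_j}.$$
Averaging over these frequencies gives
$$
\mathbb E\langle g,x*v\rangle=d\sum_{r,s}g_{r+s}z_sy_r(1+\psi_s)^{d-1}\big(\psi_r+\tfrac12\psi_{r+s}+\tfrac12\psi_{r-s}\big).
$$
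We have $|(1+\psi_s)^{d-1}-1|\le2^d|\psi_s|$. By Cauchy–Schwarz in $r$ and in $s$, dropping this factor changes the sum by at most $2^{d+1}K^{3/20}$. What remains is $\langle G,\psi\rangle+\frac12\langle g,w\psi\rangle+\frac12\langle G',\psi\rangle$. The outer terms are $O(K^{1/10})$, so the definition of $\Gamma$ yields
$$\mathbb E\langle g,x*v\rangle\ge cd\sqrt{\kappa\log K}.\tag{3}$$

Next, $\|x\|\le2^d$ and $\mathbb E\|v\|^2\le d+d^2\|y\|_\infty^2\|\psi\|^2\le2d$. With $e_{ss'}:=\psi_s+\psi_{s'}+\frac12\psi_{s+s'}+\frac12\psi_{s-s'}$,
$$
\mathbb E\|x\|_1^2=\sum_{s,s'}z_sz_{s'}(1+e_{ss'})^d\le L+3\cdot4^d\|z\|_1\|\psi\|\le2L .
$$
The first inequality uses $|(1+e)^d-1|\le4^d|e|$ for $|e|\le3$.

Let $\rho$ be the maximum of $\|T_u^*g\|$ over $K$-sparse unit vectors $u$. Cutting $x$ into blocks of $K$ entries of decreasing magnitude gives $\|T_x^*g\|\le\rho(\|x\|+\|x\|_1/\sqrt K)$. Hence the left side of (3) is at most $C\rho\sqrt{dL/K}$. It follows that $\rho^2\ge cK\Lambda\log K$, and (2) finishes the proof. ∎

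*Proof of Corollary 1.5.* The first assertion is Theorem 1.4. For the second, suppose $m\le c_0\gamma K\Theta$ with $c_0$ small. Then $m\le4c_0K\log(N/K)$ or $m\le2c_0K\Lambda\log K$. In the first case we use the fact that every matrix with $\delta_K\le1/2$ and $K\ge2$ has $m\ge cK\log(eN/K)$ [FR13, Corollary 10.8]. In the second, $\Lambda\le M$ forces $\log K\ge1/(2c_0)$, and Theorem 1.3 applies. ∎

*Proof of Proposition 1.6.* Let $C_z$ be convolution by $z$. Since $T_zT_z^*=C_z\operatorname{diag}(1_\Omega)C_z^*$, the profile is monotone and subadditive in $\Omega$.

For a Sidon set and an $L$-sparse unit $z$, the off-diagonal part of $T_z^*T_z$ has Frobenius norm at most $\|z*\tilde z\|\le\sqrt L$. Thus $\kappa_\Omega(L)\le1+\sqrt L$, which gives part 1. If $Y$ lies in an interval $I$, then $\|1_I*1_Y\|^2\ge|I|^2|Y|^2/(2|I|)$, so $\kappa_Y(|I|)\ge|Y|/2$. Taking $Y=I$ and using subadditivity gives part 2. Taking $Y=\Omega$ gives the lower bound in part 3.

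For the upper bound, write $1_\Omega=\beta1_I+h$. Hoeffding's inequality gives $\|\hat h\|_\infty\le\beta K$ with probability $1-o(1)$. In the Fourier basis, $\|C_z\operatorname{diag}(h)C_z^*\|_F\le\|\hat h\|_\infty\|z\|^2$. Hence $\kappa_\Omega(L)\le\min\{2\beta L,m\}$ for $L\ge K$, and $\Lambda\le C\beta\log\log N$. ∎

## 3 A square-summed chaining bound for convolutions

If $N$ is bounded or $M>\log^8N$, the hypothesis of Theorem 1.4 implies (1). From now on we assume that $N$ exceeds a large universal constant and that $\Theta\le M\le\log^8N$.

Put $b_n:=2^n\log N$. A refining sequence of partitions $(\mathcal A_n)_{n\ge0}$ is *admissible* if $\log|\mathcal A_n|\le Cb_n$. The cell containing $i$ is $A_n(i)$, and $\mathcal A_{-1}$ is trivial. For a convex function $\Phi$ and a finite set $S$, let $\operatorname{gap}(S):=\mathbb E\Phi(u)-\Phi(\mathbb Eu)$ with $u$ uniform on $S$.

The first lemma adapts van Handel's interpolation and contraction method [vH18] to seminorms that are revealed one at a time.

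**Lemma 3.1.** *Let $(u_i)$ be a finite family of vectors, and let $\Phi$ be continuous and convex on its convex hull, with values in $[0,D]$. At step $n=0,1,\dots$ we are given a refinement $\mathcal A_n'$ of $\mathcal A_{n-1}$ and, for each of its cells $A$, a seminorm $|\cdot|_n$. These may depend on our earlier choices. Assume that:*

1. *$|\cdot|_n^2\ge\frac32|\cdot|_{n-1}^2$ along nested cells;*
2. *every finite $\epsilon$-separated $S\subset\operatorname{conv}\{u_i:i\in A\}$ has $\log|S|\le C(1+b_n\operatorname{gap}(S)/\epsilon^2)$.*

*Then we can form $\mathcal A_n$ by splitting each cell of $\mathcal A_n'$ into at most $e^{Cb_n}$ parts, so that $\sum_n\operatorname{diam}(A_n(i),|\cdot|_n)^2\le CD$ for every $i$.*

*Proof.* On the convex hull of a cell of $\mathcal A_n'$, define
$$F_n(u):=\min_v\{\Phi(v)+|u-v|_n^2\},$$
with $v$ ranging over that hull, and let $\pi_n(u)$ be a minimizer. Put $F_{-1}:=0$. Then $F_n\le D$, and the first assumption gives
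$$F_n(u)-F_{n-1}(u)\ge\tfrac13|u-\pi_n(u)|_n^2.\tag{4}$$
Round $(F_n-F_{n-1})(u_i)$ up to a positive multiple $\Delta_n$ of $D/(n+1)^2$, and split the cell according to $\Delta_n$. For each $i$, we have $\sum_n\Delta_n\le3D$.

Let $\gamma_{n-1}$ be the supremum of $\mathbb EF_{n-1}(u)-F_{n-1}(\mathbb Eu)$ over distributions on the parent cell in $\mathcal A_{n-1}$. Put $d_n:=\Delta_n+\gamma_{n-1}$. For any distribution on one class, with mean $\bar u$, we have $\mathbb EF_n(u)-F_{n-1}(\bar u)\le d_n$ and
$$F_{n-1}(\bar u)\le F_n(\bar u)\le\Phi(\mathbb E\pi_n(u))+\mathbb E|u-\pi_n(u)|_n^2\le\mathbb EF_n(u).$$
Together with (4), this gives
$$\mathbb E\Phi(\pi_n(u))-\Phi(\mathbb E\pi_n(u))\le d_n,\qquad|\bar u-\pi_n(\bar u)|_n^2\le3d_n.\tag{5}$$

By the first bound and the second assumption, the image of the class under $\pi_n$ has a $\sqrt{d_n}/50$-net of size $e^{Cb_n}$. Split the class using this net. By (4), the parts have diameter at most $r_n:=2\sqrt{3\Delta_n}+\sqrt{d_n}/25$. Using $v=\pi_n(\bar u)$ in the definition of $F_n(u)$, the second bound in (5) yields
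$$\gamma_n\le2\sqrt{3d_n}\,r_n+r_n^2\le\tfrac12\gamma_{n-1}+C\Delta_n .$$
Summing gives $\sum_n\gamma_n\le CD$, and so $\sum_nr_n^2\le CD$. ∎

**Lemma 3.2.** *Let $(x_i)$ be a finite family with $\|x_i\|_1\le1$. Suppose that in the same procedure we are given arbitrary Hilbertian seminorms $\|\cdot\|_{(n)}$ with $\max_s\|e_s\|_{(n)}\le1$. Then we can achieve $\sum_nb_n\operatorname{diam}(A_n(i),\|\cdot\|_{(n)})^2\le C\log N$ for every $i$.*

*Proof.* Represent $x_i$ as the mean of a probability vector $u_i$ on $\{\pm e_s\}$. Use
$$\Phi(u):=\sum_ju(j)\log(2Nu(j)),\qquad|\cdot|_n^2:=\sum_{k\le n}(3/2)^{n-k}b_k\|\cdot\|_{(k)}^2 .$$
Let $V$ be a centered Gaussian vector with $\mathbb E\langle u,V\rangle^2=|u|_n^2$. Its coordinates have variance at most $4b_n$. If $\bar u$ is the mean of $S$, at least half of the points of $S$ have $\mathrm{KL}(u\|\bar u)\le2\operatorname{gap}(S)$. For $\lambda>0$, the entropy inequality reads
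$$\lambda\langle u,V\rangle\le\mathrm{KL}(u\|\bar u)+\log\langle\bar u,e^{\lambda V}\rangle.\tag{6}$$
It bounds the expected maximum of $\langle u,V\rangle$ over that half by $4\sqrt{b_n\operatorname{gap}(S)}$. Sudakov's inequality now gives the second assumption of Lemma 3.1. ∎

The next bound needs only a sum of squares over scales, where the usual chaining bound needs a sum of first powers.

**Proposition 3.3.** *Let $(x_i,y_i)$ be a finite family with $\|x_i\|_1\le1$ and $\|y_i\|\le1$, and let $(\mathcal B_n)$ be admissible. Suppose that $\|x_i*v\|\le\epsilon_n(i)\|v\|$ for every $v\in\operatorname{span}\{y_j-y_k:j,k\in B_n(i)\}$, and that $\sum_nb_n\epsilon_n(i)^2\le H$ for every $i$. Then*
$$\mathbb E\max_i|\langle g,x_i*y_i\rangle|\le C\sqrt{H+\log N}.$$

*Proof.* By symmetry we may drop the absolute value. Let $\pi$ be the law of the maximizing index, and discard indices of probability zero. We may assume that some $\mathcal B_J$ consists of singletons, and we stop at step $J$.

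Given $\mathcal A_{n-1}$, let $\mathcal A_n'$ be its common refinement with $\mathcal B_n$. On each cell define
$$
y^{(n)}:=\mathbb E_\pi[y\mid\mathcal A_n'],\qquad\rho_n:=\max_{k\le n}|\widehat{y^{(k)}}|^2,\qquad[z]_n^2:=\mathbb E_\xi(\rho_n-\rho_{n-1})|\hat z|^2,
$$
with $y^{(-1)}=0$ and $\rho_{-1}=0$. The number $\sigma_n:=[e_s]_n$ does not depend on $s$. Form $\mathcal A_n$ by Lemma 3.2 applied to $[\cdot]_n/\sigma_n$, read as zero if $\sigma_n=0$. Let $r_n$ be the $[\cdot]_n$-diameter of the vectors $x_i$ in a cell.

Doob's inequality at each frequency gives $\mathbb E_\pi\sum_n\sigma_n^2\le4$. Also, $\mathbb E_\pi\sum_n\|y^{(n+1)}-y^{(n)}\|^2\le1$. So both sums are at most $10$ on a set $\mathcal I$ with $\pi(\mathcal I)\ge1/2$. The maximum over $\mathcal I$ and the full maximum agree with probability at least $1/2$, and each has variance at most $1$. Their means thus differ by at most a constant, and it suffices to treat $\mathcal I$.

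Put $\tau_n(i):=\|x_i*(y_i-y^{(n)})\|$. Then $\tau_{-1}\le1$, and $\tau_n\le\sum_{k\ge n}\epsilon_k\|y^{(k+1)}-y^{(k)}\|$ for $n\ge0$. On $\mathcal I$, Cauchy–Schwarz and Lemma 3.2 give
$$\sum_n\sqrt{b_n}\,\tau_{n-1}\le C\sqrt{H+\log N},\qquad\sum_n\sqrt{b_n}\,r_n\le C\sqrt{\log N}.\tag{7}$$

To each $n$ and $A\in\mathcal A_n$ attach a representative $x_A$, a standard Gaussian $g_A$, and a centered Gaussian vector $V_A$ with $\mathbb E\langle z,V_A\rangle^2=[z]_n^2$, all independent. Define
$$W_i:=\sum_n\langle x_i-x_{A_n(i)},V_{A_n(i)}\rangle,\qquad W_i':=\sum_n\tau_{n-1}(i)g_{A_n(i)} .$$
If $i$ and $j$ are first separated by $\mathcal A_{n+1}$, then
$$
\|x_i*y_i-x_j*y_j\|\le\Big(\sum_{k\le n}[x_i-x_j]_k^2\Big)^{1/2}+\tau_n(i)+\tau_n(j).
$$
This holds because they share $y^{(n)}$ and $|\widehat{y^{(n)}}|^2\le\rho_n$. By Sudakov–Fernique, it suffices to bound $\sqrt3\,\mathbb E\max_{\mathcal I}(W_i+W_i')$. A union bound over the cells and (7) handle $W'$.

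For $W$, use $u_i$ and $\Phi$ from Lemma 3.2, and let $\langle u,v\rangle$ denote the pairing of $v$ with the mean of $u$. Put $\lambda:=\sqrt{\log N}$ and
$$\Psi_A(v):=\max\{\langle u,v\rangle-\Phi(u)/\lambda:\ u\in\operatorname{conv}(u_i:i\in A)\}.$$
For $A\in\mathcal A_n$, let $S_A$ be the sum of the vectors $V$ attached to its ancestors at levels below $n$. Set
$$\zeta_A:=\Psi_A(S_A+V_A)-\Psi_A(S_A)-\langle x_A,V_A\rangle .$$
Since $\Psi_A$ decreases as $A$ shrinks, telescoping gives $W_i\le\lambda^{-1}\log(2N)+\sum_n\zeta_{A_n(i)}$.

Condition on $S_A$, and let $u^*$ attain $\Psi_A(S_A)$. First-order optimality gives
$$\langle u,S_A\rangle-\Phi(u)/\lambda\le\Psi_A(S_A)-\mathrm{KL}(u\|u^*)/\lambda$$
on the hull. By (6) and Jensen's inequality, the conditional mean of $\zeta_A$ is at most $\lambda\sigma_n^2/2$. Moreover, $\zeta_A$ is $r_n$-Lipschitz in a standard Gaussian vector generating $V_A$. By concentration and a union bound, all cells satisfy
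$$\zeta_A\le\lambda\sigma_n^2/2+Z\sqrt{b_n}\,r_n$$
for one random variable $Z\ge0$ with $\mathbb EZ\le C$. Now (7) gives $\mathbb E\max_{\mathcal I}W_i\le C\sqrt{\log N}$. ∎

## 4 A weak-variance entropy bound for partial shifts

**Table 1.** The Schatten-moment argument and the present one, at fixed distortion.

| Step | [Son26] | This paper |
|---|---|---|
| Maurey sum | Atoms have equal weight | Atoms are weighted using $\kappa_\Omega$ |
| Role of $\log m$ | Multiplies the full variance | Multiplies one plus the weak variance |
| Sum over scales | Dudley's integral | Proposition 3.3 |
| Sufficient $m/K$ | $\log^2(eK)\log(2N)\log(em)$ | $\log(2N)+\Lambda\log K$ |

**Notation.** Set
$$
B:=1+\Lambda,\qquad\ell:=\lceil40\log\log N\rceil,\qquad p:=\lceil\log m+\sqrt{\log N}\rceil,\qquad a:=\log^{-20}N .
$$
Our standing assumptions give $M\le e^\ell$, $\ell^{14}\le\sqrt{\log N}$ and $Bp\le C\Theta$. Let
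$$\mathcal D:=\{z\in\mathbb R^N:\|z\|_1\le1,\ \|z\|^2\le1/K\},$$
and fix $\mathcal X\subset\mathcal D$ with $|\mathcal X|\le(9N)^K$.

A *test* is a function $f(s)=\langle w,T_sy\rangle$, where $w,y$ are complex vectors of norm at most one. Write $\langle z,f\rangle:=\sum_sz_sf(s)$, so that $\|T_z\|=\max_f|\langle z,f\rangle|$. Each $|f|$ is at most one and is dominated by a nonnegative test. By Definition 1.2, the $L$-th largest value of $|f|^2$ is at most $\kappa_\Omega(L)/L$.

The *weak variance* of $q\ge0$ is
$$\mathsf v(q):=\max_f\langle q,|f|^2\rangle=\max_{\|z\|\le1}\|T_{z\sqrt q}\|^2 .$$
It is monotone, sublinear and invariant under reflection. Cauchy–Schwarz and the bound $|f(s)|^2\le\sum_{t\in s+\Omega}|w_t|^2$ give
$$\|T_z\|^2\le\|z\|_1\mathsf v(|z|),\qquad\mathsf v(q)\le\max_tq(t-\Omega).\tag{8}$$

### 4.1 The moment estimate

We bound trace moments by an operator norm on Fock space; see [BKN+26] for this approach to matrix concentration. We then use the conditioning argument behind information-theoretic de Finetti theorems [RT12, BH13].

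**Lemma 4.1.** *Let $\Pi_s$ be independent Poisson variables with means $\lambda_s$, let $c_s\ge0$, and put $q_s:=c_s^2\lambda_s$. If $q/(3\ell)\in\mathcal D$, then $E:=\sum_sc_s(\Pi_s-\lambda_s)T_s$ satisfies*
$$(\mathbb E\|E\|^{2p})^{1/2p}\le C\sqrt{p(1+\mathsf v(q))}+Cp\max_sc_s .$$

*Proof.* Omit indices with $\lambda_s=0$. Products of orthonormal Charlier polynomials of total degree $k$ span a copy of the space of symmetric functions $\psi(s_1,\dots,s_k)$. By their three-term recurrence, multiplication by $\Pi_s-\lambda_s$ acts as $\sqrt{\lambda_s}(\partial_s+\partial_s^*)+\partial_s^*\partial_s$. Here
$$(\partial_s\psi)(s_1,\dots,s_{k-1})=\sqrt k\,\psi(s_1,\dots,s_{k-1},s),\qquad\partial_s\partial_{s'}^*=1_{s=s'}+\partial_{s'}^*\partial_s .$$
Hence $\mathbb E\operatorname{tr}(E^*E)^p\le m\|\mathcal E\|^{2p}$, where $\mathcal E$ is the compression to degrees at most $2p$ of
$$
\sum_s\sqrt{q_s}\,T_s\otimes\partial_s+\sum_s\sqrt{q_s}\,T_s\otimes\partial_s^*+\sum_sc_sT_s\otimes\partial_s^*\partial_s=:\mathcal L+\mathcal R+\mathcal N .
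$$
The last operator is block diagonal in the Charlier basis and has norm at most $2p\max_sc_s$. Since $T_s^*T_{s'}=T_{-s'}^*T_{-s}$, we have $\mathcal R^*\mathcal R=\|q\|_1+\tilde{\mathcal L}^*\tilde{\mathcal L}$, where $\tilde{\mathcal L}$ has $T_{-s}$ in place of $T_s$. By reflection invariance, it remains to bound $\mathcal L$ on each degree $1\le k\le2p$.

Take a unit vector $\psi(r,s_1,\dots,s_k)$ with $r\in\Omega$, and regard $|\psi|^2$ as a probability law. For a law $P$ on $\Omega\times\mathbb Z_N$, put
$$F(P):=\|\mathcal T\sqrt P\|^2,\qquad(\mathcal T\phi)(t):=\sum_s\sqrt{q_s}\,\phi(t-s,s).$$
The function $F$ is a nonnegative combination of geometric means, so it is concave. Let $P_j$ be the conditional law of $(r,s_j)$ given $s_1,\dots,s_{j-1}$. For each $j\le k$,
$$\|\mathcal L\psi\|^2\le k\,\mathbb EF(P_k)\le k\,\mathbb EF(P_j).\tag{9}$$
The first inequality follows from the definition of $\mathcal L$. The second uses concavity and the exchangeability of the $s_i$.

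Let $\mu_j$ be the conditional law of $r$ given $s_1,\dots,s_{j-1}$. Put $\vartheta:=9\ell^2/K$ and $Y:=\{\mu_j>\vartheta\}$. By Cauchy–Schwarz, $\|\mathcal T\|^2\le3\ell$. On functions supported on $r\in Y$, its squared norm is at most
$$\max_tq(t-Y)\le\|q\|\,|Y|^{1/2}\le1 .$$
On product functions, its squared norm is at most $\mathsf v(q)$. Comparing $P_j$ with the product of its marginals outside $Y$ therefore gives
$$
\mathbb EF(P_j)\le3\big(1+\mathsf v(q)+3\ell h_j\big),\qquad h_j:=\mathbb E\sum_{r:\ \mu_j(r)\le\vartheta}\big(\sqrt{\mu_{j+1}(r)}-\sqrt{\mu_j(r)}\big)^2.\tag{10}
$$

Let $\varphi(t):=-\int_0^t\log(1+\vartheta/v)\,dv$, so that $\varphi''(t)=\vartheta/(t(t+\vartheta))$. For $0<u\le\vartheta$ and $v\ge0$,
$$\varphi(v)-\varphi(u)-\varphi'(u)(v-u)\ge\tfrac17(\sqrt v-\sqrt u)^2 .$$
If $v\le4\vartheta$, this follows from $\varphi''(t)\ge1/(5t)$ and $v\log(v/u)-v+u\ge(\sqrt v-\sqrt u)^2$. Otherwise, the left side is at least $\frac v2\int_\vartheta^{2\vartheta}\varphi''\ge v/7$.

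For every probability vector $\mu$ on $\Omega$, convexity gives
$$-1-\log(1+m\vartheta)\le\sum_r\varphi(\mu(r))\le0 .$$
Since $(\mu_j)$ is a martingale, telescoping gives $\sum_{j\le k}h_j\le C\ell$. Choose $j$ with $h_j\le C\ell/k$. Then (9) and (10) give $\|\mathcal L\psi\|^2\le6p(1+\mathsf v(q))+C\ell^2$. Finally, $\ell^2\le p$ and $m^{1/2p}\le\sqrt e$. ∎

### 4.2 Random tests and weights

In this subsection, $U\subset\mathbb Z_N$ is a nonempty set with $|U|\le Ke^\ell$. We produce tests by a power iteration with sampling noise.

**Lemma 4.2.** *There is a distribution on tests with the following property. If $z\in\mathcal D$ is supported on $U$ and $\|T_z\|\ge\ell^{-3}$, then $|\langle z,f\rangle|\ge\|T_z\|/8$ with probability at least $e^{-\ell^9}/m$. If also $z\ge0$, the probability is at least $e^{-\ell^9}$.*

*Proof.* Let $H_z$ be the self-adjoint dilation of $T_z$ on $\ell_2(\Omega)\oplus\ell_2(\mathbb Z_N)$. Let $\chi_\xi$ be the character of frequency $\xi$, restricted to $\Omega$ and normalized. Put $k:=2\ell$ and $n:=400\ell^6$.

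Choose $\xi=0$ with probability $1/2$, and uniformly otherwise. Let $z_1,\dots,z_k$ be independent averages of $n$ uniform atoms from $\{\pm e_s:s\in U\}$. Put $v_0:=\chi_\xi$ and $v_j:=H_{z_j}v_{j-1}$. For a uniform $j\in\{0,\dots,k-1\}$, output
$$f(s):=\frac{\langle v_{j+1},H_{e_s}v_j\rangle}{\|v_{j+1}\|\|v_j\|},$$
or zero if this is undefined.

Write $\sigma:=\|T_z\|$, and call $\xi$ good if $\|H_z^k\chi_\xi\|\ge(\sigma/2)^k$. From $T_z^*T_z=m\,\mathbb E_\xi|\hat z(\xi)|^2\chi_\xi\chi_\xi^*$ we get
$$
\sigma^{2k+2}\le\operatorname{tr}(T_z^*T_z)^{k+1}\le M(\sigma/2)^{2k}+m\Pr_\xi[\xi\text{ is good}].
$$
So a fraction at least $\sigma^{2k+2}/(2m)$ of the frequencies is good. If $z\ge0$, then $\xi=0$ is good, since $|H_z^k\chi_\xi|\le H_z^k\chi_0$ pointwise.

Fix a good $\xi$. For the moment, give the atom $\pm e_s$ probability $(z_s)_\pm+(1-\|z\|_1)/(2|U|)$. This law has mean $z$. Hence $a_j:=\mathbb E\|v_j\|^2$ satisfies
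$$a_j\ge a_k\ge(\sigma/2)^{2k},\qquad a_{j+1}\le\mathbb E\|H_zv_j\|^2+a_j/n .$$
Some $j<k$ has $a_{j+1}\ge\sigma^2a_j/4$. For this $j$,
$$\mathbb E\big[\|H_zv_j\|^2-\sigma^2\|v_j\|^2/9\big]\ge\sigma^2a_j/10 .$$
The integrand is at most one, so $\|H_zv_j\|>\sigma\|v_j\|/3$ with probability at least $e^{-C\ell\log\ell}$. Given $v_j$, we have $\|v_{j+1}-H_zv_j\|\le\sigma\|v_j\|/10$ with probability at least $3/4$. On both events, $|\langle z,f\rangle|\ge\sigma/3-\sigma/5\ge\sigma/8$.

The density of the biased atom law with respect to the uniform law has second moment at most $4e^\ell+2$. By Cauchy–Schwarz, an event of biased probability $\beta$ has uniform probability at least $\beta^2(6e^\ell)^{-kn}$. Since $kn=800\ell^7$, the lemma follows. ∎

**Lemma 4.3.** *Let $1\le k_0\le\ell$ be an integer. There is a family of at most $N^4$ functions $\omega:U\to\{k_0,\dots,\ell\}$, each with $|\{\omega\le k\}|\le CKe^{2k}$ for all $k$, with the following property. For every $x\in\mathcal X$ and $q:=|x|1_U$, some member satisfies*
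$$\mathsf v(\omega q)\le C\big(k_0\mathsf v(q)+B\|q\|_1+k_0^{-2}\big).\tag{11}$$

*Proof.* For a test $f$, let $S_k(f)$ consist of the $\lfloor Ke^k\rfloor$ points of $U$ where $|f|$ is largest, or all of $U$ if it has fewer points. Ties are broken in a fixed order. Put $\omega_f(s):=\min\{k\ge1:s\in S_k(f)\}$. If $\omega_f(s)=k\ge2$, then $s$ has rank greater than $Ke^{k-1}$, so $|f(s)|^2\le\Lambda/k$. Thus
$$\omega_f|f|^2\le B\quad\text{on }U.\tag{12}$$

Fix $q$. Start with $Y_k=\emptyset$ for $k_0\le k<\ell$ and $Y_\ell=U$, and always let $\omega(s):=\min\{k:s\in Y_k\}$. Repeat the following round.

If $\mathsf v(\omega q)\le\ell^{-2}$, stop, since (11) holds. Otherwise, let $f_*\ge0$ attain $\mathsf v(\omega q)$, and apply Lemma 4.2 to $z=\omega qf_*/\ell$. With probability at least $e^{-\ell^9}$, the random test $f$ satisfies $\langle\omega q,f_*|f|\rangle\ge\mathsf v(\omega q)/8$. By Cauchy–Schwarz,
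$$\mathsf v(\omega q)\le64\langle\omega q,|f|^2\rangle .$$
If $q(S_k(f)\setminus Y_k)>k^{-3}$ for some $k_0\le k<\ell$, add $S_k(f)$ to $Y_k$ and begin a new round. If not, stop. In that case (11) follows from (12) and the pointwise bound
$$\omega\le k_0+\omega_f+\sum_{k_0\le k<\ell}1_{S_k(f)\setminus Y_k}.$$

Each $Y_k$ is enlarged fewer than $k^3$ times. This gives the bound on the level sets and shows that there are at most $\ell^4$ rounds.

Now generate $\omega$ without knowing $q$: draw $\ell^4$ tests, and for each choose uniformly a level at which to add it, or the option of discarding it. The result is valid for a given $q$ with probability at least $e^{-\ell^{13}}\ell^{-\ell^4}\ge1/N$. Since $|\mathcal X|e^{-N^3}<1$, some list of $N^4$ samples serves every $x\in\mathcal X$. Remove the samples that violate the level-set bound. ∎

### 4.3 The structured and diffuse parts

**Proposition 4.4.** *Each $x\in\mathcal X$ is a sum $x^{\rm s}+x^{\rm d}$ of disjointly supported vectors with the following properties.*

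1. *$|x^{\rm d}|(t\pm\Omega)\le a$ for every $t$ and both signs.*
2. *There is an admissible sequence $(\mathcal A_n)$ on $\mathcal X$, and there are vectors $x_n$ depending only on $A_n(x)$, such that $\sum_nb_n\|T_{x^{\rm s}-x_n}\|^2\le C\Theta$.*

*Proof.* Choose translates $t_i+(\Omega\cup-\Omega)$ greedily, each covering the largest possible mass $\alpha_i$ of $|x|$ not yet covered. Then $\alpha_i$ is nonincreasing and $\sum_i\alpha_i\le1$. Let $U_k$ be the set first covered at the steps $2^k\le i<2^{k+1}$.

Put $n_1:=\lceil\log_2(1/a)\rceil<\ell$. Let $x^{\rm s}$ be the restriction of $x$ to $U_0\cup\dots\cup U_{n_1}$, a set of at most $Ke^\ell$ points. The first property follows from the greedy choice.

Apply Lemma 4.3 on each nonempty $U_k$, $k\le n_1$, with $k_0=k+1$, and call the combined weight $\omega$. By (8), $\mathsf v(|x|1_{U_k})\le2^{-k}$. Summing (11) gives
$$\mathsf v(\omega|x^{\rm s}|)\le CB.\tag{13}$$

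We next pass to coordinates that do not depend on $x$. List $U_k$ in increasing order of $\omega$, with ties broken in a fixed order. Let $I$ be the set of triples $j=(k,i,\pm)$ with $0\le k\le n_1$ and $1\le i\le Ke^\ell$. Let $u_j(x)$ be the positive or negative part of $x$ at the $i$-th point $s_j$ of $U_k$, or zero if there is no such point. Define
$$
\theta_j:=k+1+\log(1+i/K),\qquad\nu_j:=e^{-2\theta_j}/K,\qquad\Phi(u):=\sum_j\theta_j^{-1}\Big(u_j\log\frac{u_j}{\nu_j}-u_j+\nu_j\Big).
$$
Then $1\le\theta_j\le3\ell$, and the level-set bound gives $\theta_j\le C\omega(s_j)$. Also $\sum_j\nu_j\le1$. Hence, on the convex hull of the vectors $u(x)$,
$$0\le\Phi(u)\le K\|u\|^2+2\|u\|_1+1\le4 .$$

We apply Lemma 3.1. For $n\le n_1$, form $\mathcal A_n'$ from $\mathcal A_{n-1}$ by revealing the translates that define $U_n$ and the weight on $U_n$. This has at most $e^{Cb_n}$ outcomes. For larger $n$, reveal nothing.

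On a cell of $\mathcal A_n'$, for $k\le\min\{n,n_1\}$, the restriction of $x$ to $U_0\cup\dots\cup U_k$ is a fixed linear function $z_k(u(x))$. Put
$$\|u\|_{(n)}:=\max_{k\le\min\{n,n_1\}}\|T_{z_k(u)}\|,\qquad|u|_n^2:=\frac{b_n}{Bp}\|u\|_{(n)}^2 .$$
The first assumption of Lemma 3.1 is clear. For the second, let $S$ be an $\epsilon$-separated subset of the hull of the cell, in the seminorm $\|\cdot\|_{(n)}$. We must show that
$$\log|S|\le C\big(1+Bp\operatorname{gap}(S)/\epsilon^2\big).\tag{14}$$

Choose $u\in S$ uniformly, and observe independent Poisson variables $\Pi_j$ with means $tu_j/\theta_j$. Compare their law with the Poisson law associated with the mean of $S$. The average relative entropy is exactly $t\operatorname{gap}(S)$, and this bounds the mutual information. By Fano's inequality, (14) follows if we can recover $u$ with probability at least $1/2$ from independent observations whose parameters $t$ sum to at most $CBp/\epsilon^2$.

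Put $u^\circ_j:=\theta_j\Pi_j/t$. For either sign, let $q(s_j):=\theta_ju_j$ on the revealed coordinates. Then $q/(3\ell)\in\mathcal D$, and $\mathsf v(q)\le CB$ by (13) and convexity. Let $C_1$ be a large constant.

*Fine scales, $\epsilon\le1/\ell$.* Take $t=C_1Bp/\epsilon^2$. Apply Lemma 4.1 with $c_{s_j}=\theta_j/\sqrt t$, for each sign and each $k$. Since $(n_1+1)^{1/2p}\le2$,
$$\mathbb E\|u^\circ-u\|_{(n)}\le C\sqrt{Bp/t}+Cp\ell/t\le\epsilon/8 .$$
The nearest point of $S$ to $u^\circ$ is therefore $u$ with probability at least $1/2$.

*Coarse scales, $\epsilon>1/\ell$.* The set $S$ is also $\epsilon$-separated in $\ell_1$, so $|S|\le(3\ell)^{|I|}$, where $|I|\le e^{2p}$. For distinct $u,u'\in S$, Lemma 4.2 applies to $z_k(u-u')/2$ for some $k$, with success probability at least $e^{-p}$. Hence there are $\lceil e^{4p}\rceil$ tests such that every pair satisfies $|\langle z_k(u-u'),f\rangle|\ge\epsilon/8$ for some $k$ and one of these tests.

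We use the median-of-means device. Take $100p$ independent observations with $t=C_1B/\epsilon^2$. In each, $\langle z_k(u^\circ),f\rangle$ has mean $\langle z_k(u),f\rangle$ and variance at most $CB/t$. Its error thus exceeds $\epsilon/20$ with probability at most $1/100$. By Hoeffding's inequality and a union bound, with probability at least $1/2$, for every $(k,f)$ a strict majority of the observations have error at most $\epsilon/20$. No two points of $S$ can both have this property, so $u$ is recovered.

This proves (14). Lemma 3.1 now gives
$$\sum_nb_n\operatorname{diam}(A_n(x),\|\cdot\|_{(n)})^2\le CBp\le C\Theta .$$
Let $x_n$ be $z_{\min\{n,n_1\}}$ evaluated at a representative of $A_n(x)$. By (8), the part $z$ of $x^{\rm s}$ outside $U_0\cup\dots\cup U_n$ satisfies $\|T_z\|^2\le\alpha_{2^{n+1}}$. Since $\sum_nb_n\alpha_{2^{n+1}}\le\log N$, the second property follows. ∎

For the diffuse part it is enough to approximate $T_x^*T_x$, which takes fewer samples than approximating $T_x$.

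**Lemma 4.5.** *For each $n$ there is a family of at most $e^{Cb_n}$ symmetric matrices with the following property. If $\|x\|_1\le1$ and $|x|(t\pm\Omega)\le a$ for all $t$, then some member $\Sigma_n$ satisfies*
$$\pm(\Sigma_n-T_x^*T_x)\preceq\tfrac12T_x^*T_x+b_n^{-1}I .$$

*Proof.* If $b_n\le1/a$, the zero matrix works by (8). Otherwise, put $k:=\lceil a^{1/4}b_n\rceil\ge a^{-3/4}$. Let $Z$ equal $\operatorname{sign}(x_s)e_s$ with probability $|x_s|$, and zero with the remaining probability. Let $x',x''$ be independent averages of $k$ copies of $Z$. For every fixed $z$,
$$\mathbb ET_ZT_Z^*\preceq aI,\qquad\mathbb ET_Z^*T_zT_z^*T_Z\preceq aT_z^*T_z .$$
The first matrix is diagonal with entries $|x|(t-\Omega)$. The second bound follows from (2) and the identity
$$\sum_s|x_s|\,\|T_z^*T_sv\|^2=\sum_t|(\tilde z*v)_t|^2\,|x|(\Omega-t).$$

Put $R:=(T_x^*T_x+b_n^{-1}I)^{-1/2}$. The random matrix $RT_z^*T_ZR$ has norm at most $\sqrt{b_n}\|T_zR\|$, and both of its second moments have norm at most $ab_n\|T_zR\|^2$. The matrix Bernstein inequality [Tro15, Theorem 6.1.1] gives
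$$
\mathbb E\|RT_z^*T_{x'-x}R\|\le C\sqrt{b_n}\,\|T_zR\|\Big(\sqrt{\frac{a\log N}k}+\frac{\log N}k\Big)\le Ca^{1/4}\log N\,\|T_zR\| .
$$
We have $\|T_xR\|\le1$. The same inequality also gives
$$\mathbb E\|T_{x''}R\|\le1+C\sqrt{b_n\log N/k}\le Ca^{-1/8}\sqrt{\log N}.$$
Now write $T_{x''}^*T_{x'}-T_x^*T_x=T_{x''}^*T_{x'-x}+(T_x^*T_{x''-x})^*$ and condition on $x''$. We obtain
$$\mathbb E\|R(T_{x''}^*T_{x'}-T_x^*T_x)R\|\le Ca^{1/8}\log^{3/2}N\le\tfrac12 .$$
So the symmetric part of some realization of $T_{x''}^*T_{x'}$ works. There are at most $(2N+1)^{2k}\le e^{Cb_n}$ such matrices. ∎

## 5 The matching upper bound

*Proof of Theorem 1.4.* For each support of size $K$, take a $1/4$-net of the unit sphere and scale it by $K^{-1/2}$. Let $\mathcal X$ be the union of these nets. By (2) and the usual net bound for quadratic forms,
$$\mathbb E\delta_K(A_\Omega(g))\le2\Delta/M,\qquad\Delta:=\mathbb E\max_{x\in\mathcal X}\big|\|T_x^*g\|^2-M\big| .$$

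Put $h:=\sqrt{M/\Theta}\ge1$ and $d_n:=\lceil hb_n\rceil$. Refine the partitions of Proposition 4.4 by the matrices $\Sigma_0,\dots,\Sigma_n$ that Lemma 4.5 assigns to $x^{\rm d}$. This gives an admissible sequence $(\mathcal B_n)$.

Let $E_n\subset\mathbb R^\Omega$ be spanned by $E_{n-1}$, the top $d_n$ right singular vectors of $T_{x_n}$, and the top $d_n$ eigenvectors of $\Sigma_n$. Here $E_{-1}=0$, and $E_n=\mathbb R^\Omega$ once $d_n\ge m$. The space $E_n$ depends only on $B_n(x)$ and has dimension at most $Chb_n$.

Let $\epsilon_n(x)$ be the norm of $T_x$ on $E_n^\perp$, and write $s_j(\cdot)$ for singular values. Weyl's inequalities give
$$
\epsilon_n(x)^2\le C\big(s_{d_n+1}(T_{x^{\rm s}})^2+s_{d_n+1}(T_{x^{\rm d}})^2+\|T_{x^{\rm s}-x_n}\|^2+b_n^{-1}\big).
$$
For any $T$, we have $\sum_nhb_ns_{d_n+1}(T)^2\le2\|T\|_F^2$. Only $O(\log N)$ of the $\epsilon_n(x)$ are nonzero. Therefore
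$$\sum_nb_n\epsilon_n(x)^2\le C(M/h+\Theta)\le C\tau^2,\qquad\tau:=(M\Theta)^{1/4}.\tag{15}$$

Let $g'$ be an independent copy of $g$, and put $y(x):=T_x^*g'$. Symmetrization and a rotation of $(g,g')$ give
$$\Delta\le2\,\mathbb E\max_x|\langle T_x^*g,y(x)\rangle| .$$
Let $Q_n$ be the projection onto $E_n\ominus E_{n-1}$, and put
$$\sigma:=\max_{n,x,s}\|Q_nT_s^*g'\|/\sqrt{b_n}.$$
Each $T_s^*g'$ is a standard Gaussian vector, so concentration and a union bound give $\mathbb E\sigma\le C\sqrt h$.

Fix $g'$. Apply Lemma 3.2, refining by $\mathcal B_n$ at step $n$, with the seminorms $\|Q_nT_z^*g'\|/(\sigma\sqrt{b_n})$. Call the resulting partitions $\mathcal C_n$, choose representatives $x_C$ of their cells, and set
$$y^\circ(x):=\sum_nQ_ny(x_{C_n(x)}).$$
The $Q_n$ are mutually orthogonal and sum to the identity. Lemma 3.2 thus gives
$$\|y(x)-y^\circ(x)\|\le C\sigma\sqrt{\log N}.$$

On a cell of $\mathcal C_n$, the projection of $y^\circ$ onto $E_n$ is constant. So differences of the vectors $y^\circ$ within that cell lie in $E_n^\perp$. By (15) and Proposition 3.3,
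$$\mathbb E_g\max_x|\langle g,x*y^\circ(x)\rangle|\le C\tau\max_x\|y^\circ(x)\| .$$
Bound the contribution of $y-y^\circ$ by Cauchy–Schwarz, and average over $g'$. Since $\mathbb E\max_x\|T_x^*g\|\le\sqrt{M+\Delta}$ and $\sqrt{h\log N}\le\tau\le\sqrt M$, we get $\Delta\le C\tau\sqrt{M+\Delta}$. Hence
$$\mathbb E\delta_K(A_\Omega(g))\le C(\Theta/M)^{1/4}.$$

Finally, let $F(g)$ be the maximum of $|\|A_\Omega(g)x\|-1|$ over $K$-sparse unit vectors. It is $M^{-1/2}$-Lipschitz and satisfies $F\le\delta_K\le2F+F^2$. By Gaussian concentration, with probability at least $1-\eta$,
$$F\le C(\Theta/M)^{1/4}+\sqrt{2\log(1/\eta)/M}.$$
Under the hypothesis of the theorem this is at most $\delta/3$, and so $\delta_K(A_\Omega(g))\le\delta$. ∎
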